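# A Counting Proof of Linear Convergence for Evolution Strategies with Derandomized Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Decock and Teytaud on the linear convergence of a pattern search method on non quasi-convex functions. The proof follows one integer, which measures the error on the step-size. It gives an explicit rate and does without two of the six assumptions. The sixth assumption is taken in the form used by the original proof: each accepted mutation improves the objective by a fixed factor. The original statement displays a narrower condition, under which we show that the theorem is false.

## 1 Introduction

Decock and Teytaud [4] study an evolution strategy whose mutation vectors are fixed. Their main theorem states that it converges linearly under assumptions on conditioning and sampling, with no need for convexity or continuity. Their proof, the only one we know, splits the normalized step-size into five ranges. It bounds the waiting time after each accepted mutation in three cases, divides the progress by this time, and sums the resulting rates.

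For randomized strategies, linear convergence has been obtained from Markov chains [3] and from drift analysis [1] (see [5] for a recent overview). The potential of Akimoto, Auger and Glasmachers [1] adds a weighted step-size penalty to the logarithm of the error. In direct search, successful and unsuccessful iterations are commonly counted separately [6, 8].

We combine these last two ideas. An integer-valued version of the penalty of [1] drops by exactly one at each change of step-size, so that a single telescoping sum counts all iterations. There is no waiting time to estimate and no weight to tune. Two observations come from [4]: the adaptation cannot jump over the range of good step-sizes, and a long move towards the optimum is paid for by a large decrease of the objective. No result from these works is used.

Section 2 gives the algorithm and the assumptions, including a correction which the statement in [4] requires. Section 3 contains the whole proof. Section 4 shows what remains true without the correction, and Section 5 shows that a correction is unavoidable. Section 6 concludes.

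## 2 The Pattern Search Method

**Algorithm 1** (the Simple Evolution Strategy of [4]). The parameters are vectors $\delta_1,\dots,\delta_k\in\mathbb R^d$, not necessarily distinct, and positive integers $k_1,k_2$. Start from any $x\in\mathbb R^d$ and $\sigma>0$. For $t=1,2,\dots$:

1. Record $X_t\leftarrow x$.
2. Let $n$ be the number of indices $i$ with $f(x+\sigma\delta_i)<f(x)$. Let $x'$ be any best point among the $x+\sigma\delta_i$.
3. If $n\le k_1$, halve $\sigma$. If $n\ge k_2$, double $\sigma$.
4. If $k_1<n<k_2$, set $x\leftarrow x'$. Such an iteration is called a *win*.

A win strictly decreases $f(x)$ and keeps $\sigma$. Any other iteration keeps $x$.

### The Objective Function and Its Conditioning

We assume that, for some constants $0<K'\le K''$ and all $x\in\mathbb R^d$,

$$K'\|x\|\le f(x)\le K''\|x\|. \tag{1}$$

Thus $0$ is the unique minimum. We write $\kappa=K''/K'$. The algorithm only compares values, so it is enough that the assumptions hold for $g\circ f$ with some strictly increasing $g$.

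### Good Sampling

Write $r=\|x\|/\sigma$. We assume that there are constants $0<b<b'$, $2b'\le c'\le c$ and $0<\eta<1$ such that, for all $x\neq0$ and $\sigma>0$,

$$r\le b\ \Rightarrow\ n\le k_1, \tag{2}$$

$$r\ge b'\ \Rightarrow\ n>k_1, \tag{3}$$

$$r\le c'\ \Rightarrow\ n<k_2, \tag{4}$$

$$r\ge c\ \Rightarrow\ n\ge k_2, \tag{5}$$

$$k_1<n<k_2\ \Rightarrow\ f(x')\le\eta f(x). \tag{6}$$

### Discussion on Assumptions

Eqs. 1-5 are those of [4]. The sixth assumption displayed there has the premise $\|x\|/b'\le\sigma\le\|x\|/c'$, which is never met since $b'<c'$. It is restated in [4, Eq. 12], with the bounds in the right order, as

$$b'\le r\le c'\ \Rightarrow\ f(x')\le\eta f(x). \tag{6'}$$

However, wins can also occur when $b<r<b'$ or $c'<r<c$. Step 2 of the proof in [4] applies the inequality $f(x')\le\eta f(x)$ to all wins, so what it assumes is our Eq. 6. No proof can manage with Eq. 6′ instead, by the counterexamples of Section 5.

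Eq. 6 also fits the application to quadratic functions in [4, Section 4], where progress is checked on the range delimited by $b$ and $c$. This range contains all wins, by Eqs. 2 and 5.

## 3 Mathematical Analysis

**Main Theorem:** *Assume Eqs. 1, 3, 4 and 6. Then there is a constant $K<0$, depending only on $\eta$ and $K''/K'$, such that every run of Alg. 1 satisfies*

$$\ln(\|X_t\|)/t\le K \tag{7}$$

*for all sufficiently large $t$, with $\ln 0=-\infty$. One can take $K=-1/(2A)$, where $A=1+\ln(4\kappa)/\ln(1/\eta)$.*

**Proof:** The idea is to count how many halvings or doublings separate $\sigma$ from a good value. Each change of step-size lowers this number, and a win cannot raise it by much more than the progress it makes.

A run which reaches $0$ stays there and satisfies Eq. 7, so suppose that this never happens. Write $\lg$ for $\log_2$, and define the integer

$$j=\left\lfloor \lg\frac{\|x\|}{b'\sigma}\right\rfloor .$$

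**Step 1: showing that an iteration without a win lowers $|j|$ by one.** If $n\le k_1$, then $r<b'$ by Eq. 3. So $j<0$, and halving $\sigma$ adds $1$ to $j$. If $n\ge k_2$, then $r>c'\ge2b'$ by Eq. 4. So $j>0$, and doubling $\sigma$ subtracts $1$ from $j$. The sign of $j$ shows that the two cases exclude each other.

**Step 2: showing that a win raises $|j|$ by at most $\lg\frac{f(x)}{f(x')}+\lg\kappa+1$.** By Eq. 1, the quantity $\lg f(y)-\lg\|y\|$ stays in an interval of length $\lg\kappa$ for $y\ne0$. Hence $\lg\|x\|$ and $\lg\|x'\|$ differ by at most $\lg\frac{f(x)}{f(x')}+\lg\kappa$. The step-size does not change, and rounding adds at most $1$.

**Step 3: summing.** Let $j_1$ be the initial value of $j$, let $w$ be the number of wins among the first $t-1$ iterations, and let $P=\lg\frac{f(X_1)}{f(X_t)}$. The terms $\lg\frac{f(x)}{f(x')}$ of these wins add up to $P$. Since $|j|$ is never negative, Steps 1 and 2 give

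$$0\le |j_1|-(t-1-w)+P+w(\lg\kappa+1),$$

that is,

$$t-1\le|j_1|+P+w\lg(4\kappa). \tag{8}$$

By Eq. 6, $w\le P/\lg(1/\eta)$, so $t-1\le|j_1|+AP$. With Eq. 1, this gives for all $t$

$$\|X_t\|\le\kappa\|X_1\|\,2^{-P}\le\kappa\|X_1\|\,2^{-(t-1-|j_1|)/A}. \tag{9}$$

Eq. 7 follows because $\ln2>1/2$. □

## 4 Application to Rational Mutations

Eq. 8 was obtained without Eq. 6, so it also holds under the assumptions as printed in [4]. When the mutations have rational coordinates, the wins can be counted by the lattice argument of Torczon [7]. Linear convergence then needs no sixth assumption, but the rate depends on more parameters.

**Corollary:** *Assume Eqs. 1, 3, 4 and 5, and suppose that $q\delta_i\in\mathbb Z^d$ for some $q>0$ and all $i$. Then Eq. 7 holds for large $t$, with some $K<0$ depending only on $d$, $\kappa$ and $cq$.*

**Proof:** We keep the notation above, and again suppose that $0$ is never reached. Fix $F>0$. Among the first $t-1$ iterations, consider the wins which start from a point $x$ with $F/2<f(x)\le F$. If there are any, let $s$ be the smallest of their step-sizes.

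These wins are consecutive wins, and their step-sizes are integer multiples of $s$. Their starting points are therefore distinct points of one translate of $(s/q)\mathbb Z^d$. At a win with step-size $s$, Eqs. 5 and 1 give $cs>\|x\|>F/(2K'')$. So all the starting points have norm at most $F/K'<2\kappa cs$, and there are at most $N=(4\kappa cq+1)^d$ of them.

The interval $(f(X_t),f(X_1)]$ is covered by $\lceil P\rceil$ intervals of the form $(F/2,F]$, so $w\le N(P+1)$. By Eq. 8, $t-1\le|j_1|+A'(P+1)$ with $A'=1+N\lg(4\kappa)$. We conclude as in Eq. 9, with $K=-1/(2A')$. □

## 5 Counterexamples under the Narrow Assumption

The theorem in [4] asserts a constant $K<0$ depending only on $\eta$, $K'$, $K''$ and $\max_i\|\delta_i\|$. This section shows that Eq. 6′ gives neither such a constant nor convergence. It plays no role in the proof above.

**Proposition:** *Eqs. 1-5 and 6′, with $d=1$, are compatible with each of the following.*

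*(a) $f(x)=|x|$, $\eta=1/2$ and $\max_i|\delta_i|=1$, while $\lim_t\ln(|X_t|)/t$ is as close to $0$ as desired.*

*(b) $X_t\ge2$ for all $t$.*

**Proof of (a):** Let $L=2^m$, with $m$ a positive odd integer. Take the mutations $-1$ and $\pm L$ twice each, and $\pm4L$ five times each. Let $k_1=1$ and $k_2=5$.

**Step 1: checking the assumptions.** A mutation $\delta$ improves on $x$ exactly when $\delta x<0$ and $|\delta|<2r$. Hence Eqs. 2-5 hold with $(b,b',c',c)=(1/2,L,2L,3L)$. If $L\le r\le2L$, one of $\pm L$ multiplies $|x|$ by $1-L/r\le1/2$, which is Eq. 6′.

**Step 2: following a run.** Put $z=x/\sigma$ and start from $z=-1/3$.

- While $-L/2\le z<0$, we have $n=0$. So $m+1$ halvings lead to $z=-2L/3$.
- Now only the two copies of $L$ improve, and a win leads to $z=L/3$.
- While $1/2<z\le L/3$, only the two copies of $-1$ improve. As $L\equiv2\pmod 3$, a series of $(L+1)/3$ wins leads back to $z=-1/3$.

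This cycle takes $T=m+2+(2^m+1)/3$ iterations and divides $x$ by $2^{m+1}$. Thus $\ln(|X_t|)/t\to-(m+1)\ln(2)/T$, which tends to $0$ as $m$ grows.

Finally, divide the mutations and $b,b',c',c$ by $4L$, and multiply the initial $\sigma$ by $4L$. This preserves the assumptions and the points $X_t$, and gives $\max_i|\delta_i|=1$. □

**Proof of (b):** Let $\alpha=\sqrt2-1$ and $u_t=2+\{t\alpha\}$ for $t\ge1$, where braces denote the fractional part. The $u_t$ are distinct, lie in $[2,3)$, and belong to $S=\mathbb Q(\sqrt2)\cap[1,4]$. Define

$$f(u_t)=4+1/t,\qquad f=6\ \text{ on the rest of } S,\qquad f(x)=|x|\ \text{ outside } S.$$

Then $|x|\le f(x)\le6|x|$, which is Eq. 1. Take the eight mutations $\alpha,\ \alpha-1,\ \pm10,\ \pm10\sqrt3,\ \pm20$ twice each, and $\pm1000,\ \pm1000\sqrt3,\ \pm2000$ seventeen times each. Let $k_1=1$ and $k_2=17$.

**Step 1: checking the assumptions.** If $|\delta|\ge7r$, then $f(x+\sigma\delta)\ge6|x|\ge f(x)$. So $n=0$ for $r\le1/20$, and $n\le16$ for $r\le40$. These are Eqs. 2 and 4, with $b=1/20$ and $c'=40$.

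Next let $M\in\{10,1000\}$, suppose that $r\ge2M$, and put $h=M\sigma\,\mathrm{sign}(x)$. The points $x-h$, $x-\sqrt3h$ and $x-2h$ cannot all lie in $\mathbb Q(\sqrt2)$, since $h$ and then $\sqrt3$ would lie there too. So one of them, say $y$, is outside $S$, and

$$f(y)=|y|\le(1-M/r)f(x).$$

With $M=10$, this gives Eqs. 3 and 6′ for $b'=20$ and $\eta=3/4$. With $M=1000$, it gives Eq. 5 for $c=2000$.

**Step 2: following a run.** Suppose that $x=u_t$ and $\sigma=1$, so that $f(x)\le5$. Mutations of length at least $10$ give values above $7$. One of $u_t+\alpha$ and $u_t+\alpha-1$ is $u_{t+1}$, which improves on $u_t$. The other lies in $S\setminus[2,3)$ and has value $6$. Hence $n=2$, and a win leads to $u_{t+1}$. The run started from $x=u_1$ and $\sigma=1$ therefore has $X_t=u_t\ge2$ for all $t$. □

## 6 Discussion and Conclusion

The theorem of Decock and Teytaud reduces to the count in Eq. 8. The proof does not use Eqs. 2 and 5, and it bounds the error at every iteration. Its rate is independent of $\max_i\|\delta_i\|$, and of the ratio $c/b$ which enters the progress rate in [4, Eq. 14].

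### 6.1 Extensions

Section 3 uses the sampling assumptions only at the states visited by the run. The mutations may therefore change between iterations, provided that Eqs. 3, 4 and 6 hold at each iteration with the same constants.

Moreover, Eq. 6 is needed only on average. Under Eqs. 1, 3 and 4, a run which avoids $0$ converges linearly if and only if $w=O(P+1)$ as $t\to\infty$. Sufficiency follows from Eq. 8, and necessity from $w<t$ and Eq. 1.

### 6.2 Limitations

We do not claim that the constant $A$ is optimal. Mutations drawn anew at each iteration may violate the assumptions from time to time, and this case is not covered. Finally, the function in part (b) of the Proposition is discontinuous. For continuous functions under Eq. 6′, part (a) excludes a uniform rate, but we do not know whether each run converges linearly at a rate of its own.
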